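\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lemmaagain}{Lemma 1}
\newtheorem{defn}{Definition}

\title{\bf A Short Proof of Consistency for Graph Structure Learning from Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When events such as disease outbreaks spread over an unknown graph, a candidate
graph can be judged by how much of the best subset scan score its connected
subsets retain. Somanchi and Neill showed that, for strong and homogeneous
signals, the expected fraction retained is one exactly when the candidate contains
the true graph. We give a shorter, self-contained proof. Every highest-scoring
subset is cut out by a threshold determined by its own mean excess risk, and using
this fact twice identifies it with the affected subset. The argument needs neither
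the linear-time subset scanning theorem nor an analysis of the concavity and roots
of the log-likelihood ratios, and it gives uniqueness at no extra cost. For the
Poisson statistic we obtain exactly the original constants. For other statistics
the strength condition must account for the weights of the nodes, and we show by
example that the theorem fails without such a correction.
\end{abstract}

\section{Introduction}

Outbreak detection systems often search for a connected set of locations whose
case counts are unexpectedly high. The graph that defines connectivity is rarely
known, and records of past outbreaks rarely say which locations were affected.
\citet{sn17} proposed learning the graph from such unlabeled records by dividing
the score of the best connected subset by the score of the best subset overall.
Their main result (their Theorem~1) says that, if the signal is strong and
homogeneous enough, this ratio has expectation one precisely for the graphs that
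contain the true graph.

The difficulty lies in showing that the affected subset is the only subset with
the highest score. The original proof sorts the nodes and uses the linear-time
subset scanning theorem of \citet{neill12} to restrict attention to initial
segments. Two lemmas then bound the length of the best segment from below and
above, using results of \citet{speakman16} on the shape and the zeros of each
node's log-likelihood ratio.

In this paper, we replace these ingredients by one integral formula and one short
lemma. A highest-scoring subset must remain optimal when its fitted excess risk
$r$ is held fixed. It is therefore obtained by thresholding the nodes at a
positive level $f(r)$. Homogeneity puts this level below every affected node. The
subset then contains all affected nodes and no node of negative excess risk, so
$r$ is large, and strength puts the level above every unaffected node. We state
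the lemma and prove the main theorem in \S\ref{theory}, and deduce the consistency
of greedy search in \S\ref{greedy}. The only outside facts used are the standard
formulas for the mean and variance of an exponential family.

\subsection{Expectation-Based Scan Statistics}\label{model}

Let $V$ be a finite set of nodes. Node $i$ has an observation $x_i$ and an
expected value $\mu_i>0$. The null hypothesis takes the observations to be
independent with these means, and the alternative for $S\subseteq V$ multiplies
the means in $S$ by a common factor $q=1+r>1$. The \emph{score} of $S$ is the
maximized log-likelihood ratio
\[
F(S)=\sup_{r>0}\sum_{i\in S}\lambda_i(r),\qquad
\lambda_i(r)=\log\frac{P_i(x_i\mid(1+r)\mu_i)}{P_i(x_i\mid\mu_i)}.
\]
Each $P_i$ is a one-parameter exponential family indexed by its mean, and we
identify the observation with its sufficient statistic. Thus, up to a term free of
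$\mu$,
\[
\log P_i(x\mid\mu)=x\,\theta_i(\mu)-\psi_i(\theta_i(\mu)),
\qquad\text{where }\ \psi_i'(\theta_i(\mu))=\mu .
\]

\begin{defn}[\citealp{neill12}]
The family is \emph{separable} if $\theta_i(q\mu_i)=z_i\theta_0(q)+u_i$ for a
single function $\theta_0$ and constants $z_i,u_i$ that do not involve $q$.
\end{defn}

Since $\theta_i'$ is the reciprocal of a variance, $z_i\theta_0'(q)$ is continuous
and positive. Changing signs if necessary, we take all $z_i>0$ and $\theta_0'>0$,
and we write
\[
k(t)=\theta_0'(1+t),\qquad w_i=\mu_i z_i,\qquad w(S)=\sum_{i\in S}w_i .
\]
The three standard cases are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Distribution & $k(t)$ & $z_i$ & $w_i$\\ \hline
Poisson & $(1+t)^{-1}$ & $1$ & $\mu_i$\\
Gaussian with variance $\sigma_i^2$ & $1$ & $\mu_i/\sigma_i^2$ & $\mu_i^2/\sigma_i^2$\\
Exponential & $(1+t)^{-2}$ & $1/\mu_i$ & $1$\\ \hline
\end{tabular}
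\end{center}

\section{Problem Formulation}

A training example $D_j$ lists $x_i$ and $\mu_i$ for every node. It has an
unobserved, nonempty affected subset $S_j^T$, and there is an unobserved true
graph $G_T$ on $V$. We call a subset connected in a graph if it induces a
connected subgraph. For example $D_j$, let $F_j$ be the largest score of any
subset, and let $F_{mj}$ be the largest score of a subset connected in a candidate
graph $G_m$. Our goal is to show that the \emph{normalized score} $F_{mj}/F_j$
reveals whether the set $G_T\setminus G_m$ of missing true edges is empty.

\section{Theoretical Development}\label{theory}

In this section, we prove the main theorem under the two assumptions of
\citet{sn17}:\\[1ex]
\emph{(A1)} The examples are independent draws from a distribution $\mathbf D$.
The affected subset is always connected in $G_T$, and every nonempty subset
connected in $G_T$ is the affected subset with positive probability.\\
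\emph{(A2)} The score is an expectation-based scan statistic for a separable
family, as in \S\ref{model}.\\[1ex]
Fix an example $D_j$, and let $g_i=x_i/\mu_i-1$ be the \emph{excess risk} of node
$i$. Put
\[
a_j=\min_{i\in S_j^T}g_i,\qquad b_j=\max_{i\in S_j^T}g_i,\qquad
c_j=\max_{i\notin S_j^T}g_i,
\]
with $c_j=-\infty$ if $S_j^T=V$. The signal is \emph{$\alpha$-homogeneous} if
$b_j<\alpha a_j$, and \emph{$\alpha$-strong} if $a_j>\alpha c_j$. Homogeneity for
any $\alpha>1$ forces $a_j>0$, which we assume from now on. The \emph{signal size}
and its weighted version are
\[
\eta_j=\frac{\sum_{i\in S_j^T}\mu_i}{\sum_{i\in V}\mu_i},\qquad
\omega_j=\frac{w(S_j^T)}{w(V)}\ \ge\ \frac{\eta_j}{\kappa_j},\qquad
\text{where }\ \kappa_j=\frac{\max_i z_i}{\min_i z_i}.
\]

The constants are expressed through the center of mass of $[0,r]$ under the
density $k$,
\[
f(r)=\frac{\int_0^r t\,k(t)\,dt}{\int_0^r k(t)\,dt}\qquad(r>0).
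\]
Clearly $0<f(r)<r$, and so $f'(r)=k(r)(r-f(r))/\int_0^r k>0$. Integration by parts
shows that $f$ is the function in Equation~(1) of \citet{sn17}. We set
\[
\alpha_j=\frac{b_j}{f(b_j)}>1,\qquad
\beta_j=\kappa_j\,\frac{f^{-1}(c_j)}{c_j}>1 .
\]
If $c_j\le0$, every strength condition holds and we take $\beta_j=2$. If
$c_j\ge\sup f$, we take $\beta_j=\infty$; the Appendix shows that nothing is lost
by this.

These are the original constants, apart from the factor $\kappa_j$, which is $1$
for the Poisson statistic and is discussed in \S\ref{weights}. In all three
standard cases $k$ is nonincreasing, so $f(r)\le r/2$ and $\alpha_j\ge2$. For the
Gaussian, $f(r)=r/2$ and $\beta_j\le2\kappa_j$.

Now $\alpha_j$-homogeneity says exactly that $f(b_j)<a_j$. When $c_j>0$, a
$\beta_j/\eta_j$-strong signal has
$\omega_ja_j\ge\eta_ja_j/\kappa_j>f^{-1}(c_j)$. Whatever the sign of $c_j$, the
two hypotheses therefore give
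\begin{equation}\label{gap}
f(b_j)<a_j\qquad\text{and}\qquad c_j<f(\omega_j a_j).
\end{equation}

\begin{lemma}\label{recovery}
Under (A2), if \eqref{gap} holds for $D_j$, then $F_j>0$ and $S_j^T$ is the only
subset with score $F_j$.
\end{lemma}

\noindent The Appendix contains the complete proof.

\begin{theorem}\label{main}
Assume (A1) and (A2). Suppose that every $D_j\sim\mathbf D$ has an
$\alpha_j$-homogeneous and $\beta_j/\eta_j$-strong signal, or more generally
satisfies \eqref{gap}. Then for every graph $G_m$ on $V$:

a) $E[F_{mj}/F_j]=1$ when $G_T\setminus G_m=\emptyset$;

b) $E[F_{mj}/F_j]<1$ when $G_T\setminus G_m\ne\emptyset$.
\end{theorem}

\begin{proof}
By Lemma~\ref{recovery}, the ratio $F_{mj}/F_j$ equals $1$ if $S_j^T$ is connected
in $G_m$, and is less than $1$ otherwise. If $G_m$ contains $G_T$, the first case
always occurs. If $G_m$ lacks an edge $\{i,i'\}$ of $G_T$, the second case occurs
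whenever $S_j^T=\{i,i'\}$, and this event has positive probability by (A1).
\end{proof}

\subsection{Effect of Unequal Weights}\label{weights}

\citet{sn17} take $\beta_j$ to depend on $c_j$ alone, with $\beta_j\le2$ for the
Gaussian. Since Theorem~\ref{main} needs only \eqref{gap}, it proves their claim
with their constant $f^{-1}(c_j)/c_j$ whenever $\omega_j\ge\eta_j$, and in
particular whenever the $z_i$ are equal. It also proves the claim for every
separable family if signal size is measured by $\omega_j$. With the unweighted
size $\eta_j$ and arbitrary $z_i$, however, no finite constant depending on $c_j$
alone suffices, as we now show.

Let $G_T=G_m$ have no edges, so that only single nodes are connected. Consider an
example in which node $1$ is affected with $g_1=a>1$, and every other node has
$g_i=1$. For the Gaussian, take two nodes with $\mu_1=\mu_2=1$, $\sigma_1=1$ and
$\sigma_2=1/a$. Here $F(S)=(\sum_{i\in S}w_ig_i)^2/(2w(S))$, so
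\[
F(\{1\})=F(\{2\})=\frac{a^2}{2},\qquad
F(\{1,2\})=\frac{a^2}{2}\cdot\frac{(1+a)^2}{1+a^2}>\frac{a^2}{2}.
\]
For the exponential, take $\mu_1=n$ and $n$ further nodes with $\mu_i=1$. These
$n$ nodes together score $n(1-\log2)$, which for large $n$ exceeds the best
single-node score $a-\log(1+a)$.

In both cases $F_{mj}<F_j$, although $a_j=b_j=a$, $c_j=1$, $\eta_j=1/2$, and $a$
is as large as we please. To satisfy (A1), add for each other node an example in
which it is affected, with excess risk $1$ there and $0$ elsewhere, and let
$\mathbf D$ be uniform on all these examples. The added examples meet every
homogeneity and strength condition with constant greater than $1$. Part a) then
fails, so a correction for the weights is necessary.

\section{Consistency of Greedy Search}\label{greedy}

The second theorem of \citet{sn17} also follows from Lemma~\ref{recovery}. Their
algorithm begins with the complete graph, stores a highest-scoring subset for each
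of $D_1,\ldots,D_J$, and deletes edges one at a time. When a deletion disconnects
a stored subset, it is replaced by a subset connected in the new graph, found by
GraphScan \citep{speakman15} or Upper Level Sets \citep{patil04}. The rule GrCorr
deletes an edge that leaves the stored subsets with the largest mean normalized
score. The rule PsCorr deletes an edge that disconnects the fewest stored subsets.

\begin{theorem}
Under the hypotheses of Theorem~\ref{main}, suppose that each edge of $G_T$ is the
affected subset of some training example; by (A1), this holds almost surely for
all large $J$. Then, with either rule and any tie-breaking, the algorithm passes
through $G_T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{recovery}, the stored subsets are initially the $S_j^T$, and they
stay so while the current graph contains $G_T$. During that time, deleting an edge
outside $G_T$ disconnects none of them and keeps the mean normalized score at $1$.
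Deleting an edge of $G_T$ disconnects at least one, whose replacement has a
strictly lower score. Both rules therefore delete every edge outside $G_T$ first.
\end{proof}

\section{Related Work}

The closest work is \citet{sn17}. Both theorems are theirs, as are the function
$f$, the idea of bounding the fitted risk above by homogeneity and below by signal
size, and the passage from recovery of $S_j^T$ to the statements about graphs.
What we simplify is the proof of recovery. Their lower bound is claimed for every
initial segment of the sorted nodes, and is derived by treating all unaffected
excess risks as nonnegative, which the hypotheses do not imply. We need the bound
only at a maximizer, all of whose members have positive excess risk automatically.
Because our maximizer is arbitrary, we also obtain the uniqueness required for
part b), which they assert without a separate argument.

The separable family and the linear-time subset scanning property are due to
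\citet{neill12}; we use only the definition of the family. \citet{speakman16}
observed that the score is additive for fixed $q$, and is then maximized by taking
the nodes with positive contributions. We use this elementary observation, but not
their analysis of the zeros of the contributions as functions of $q$. Holding $q$
fixed makes each contribution affine in $g_i$, so its sign can be read off.
Requiring a joint optimum to be optimal in each variable separately is a classical
device, familiar from the quantization conditions of \citet{lloyd82}. Finally,
\citet{mcfowland18} give analogous homogeneity and strength conditions for
nonparametric scan statistics, again by studying the contributions of individual
elements. We know of no other proof of Theorem~\ref{main}.

\section{Conclusions and Future Work}

We have shown that the consistency of the normalized score, and of greedy search,
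rests on two facts. A node's contribution is positive exactly when its excess risk
exceeds an increasing threshold $f(r)$, and the fitted excess risk $r$ is a
weighted mean. The second fact also identifies the weights with which signal size
should be measured. Both facts use separability, and it would be interesting to
find an equally short argument for non-separable families such as the binomial,
where the threshold varies from node to node.

\appendix
\section{Proof of Lemma 1}

We drop the index $j$. By separability, the derivative of
$\log P_i(x_i\mid q\mu_i)$ in $q$ is $(x_i-q\mu_i)z_i\theta_0'(q)$. Integrating
from $q=1$ to $q=1+r$ gives
\[
\lambda_i(r)=w_i\int_0^r(g_i-t)\,k(t)\,dt .
\]
This formula has two immediate consequences.\\[1ex]
\emph{(P1)} For $r>0$, $\lambda_i(r)$ has the same sign as $g_i-f(r)$.\\[1ex]
\emph{(P2)} For nonempty $S$, let $r_S=\sum_{i\in S}w_ig_i/w(S)$. Then
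$\sum_{i\in S}\lambda_i(r)=w(S)\int_0^r(r_S-t)k(t)\,dt$. Hence $F(S)>0$ if and
only if $r_S>0$, and in that case the supremum is attained at $r=r_S$.

\begin{lemmaagain}
Under (A2), if $f(b)<a$ and $c<f(\omega a)$, then the highest score is positive
and is attained only by $S^T$.
\end{lemmaagain}

\begin{proof}
Let $S$ be any highest-scoring subset. Since $a>0$, (P2) gives
$F(S)\ge F(S^T)>0$, and so $r=r_S$ is positive. For every $S'\subseteq V$,
\[
\sum_{i\in S}\lambda_i(r)=F(S)\ge F(S')\ge\sum_{i\in S'}\lambda_i(r).
\]
Thus the sum over $S$ includes every positive term and no negative term. By (P1),
\begin{equation}\label{threshold}
\{i:g_i>f(r)\}\ \subseteq\ S\ \subseteq\ \{i:g_i\ge f(r)\}.
\end{equation}
As $c<f(\omega a)<a$, no excess risk exceeds $b$. Hence $r\le b$ and
$f(r)\le f(b)<a$, so \eqref{threshold} gives $S\supseteq S^T$. By
\eqref{threshold} again, all members of $S$ have $g_i>0$, and therefore
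\[
r=\frac{\sum_{i\in S}w_ig_i}{w(S)}\ \ge\ \frac{a\,w(S^T)}{w(V)}=\omega a .
\]
Hence $f(r)\ge f(\omega a)>c$, and \eqref{threshold} gives $S\subseteq S^T$.
\end{proof}

The derivation of \eqref{threshold} used only $a>0$. If $c\ge\sup f$, it shows
that every highest-scoring subset contains an unaffected node, however strong the
signal. This justifies the convention $\beta_j=\infty$ in \S\ref{theory}.

\end{document}
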